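# A Cube-Root Law for Solving Separable Monotone Equations with Feasible Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many evaluations are needed to solve a separable, monotone, Lipschitz system of $n$ equations on a known compact convex set, when the system may be evaluated only inside that set. For a solvable and normalized system, a deterministic derivative-free method reaches residual $\varepsilon$ with $O(n^{1/3}\log^6(n/\varepsilon))$ evaluations. Conversely, for $\varepsilon\le n^{-1/3}$, every randomized method needs $\Omega(n^{1/3}/\log n)$ feasible evaluations in the worst case, even on a network flow polytope. With $p\le n$ evaluations per round, both bounds hold for the number of rounds with $(n/p)^{1/3}$ in place of $n^{1/3}$. The upper bound extends to separable convex minimization and to strongly monotone variational inequalities whose nonseparable part is known. Only evaluations are counted: the method's other computations are exponentially expensive.

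**Keywords:** Derivative-free method; Evaluation complexity; Feasible method; Monotone equations

**MSC:** 90C56; 90C60; 65H10

## 1. Introduction

Consider the constrained system

$$F(x)=0,\qquad x\in C, \tag{1}$$

where $C\subseteq\mathbb R^n$ is closed and convex and $F$ is monotone and Lipschitz continuous. We treat *separable* systems, $F(x)=(F_1(x_1),\dots,F_n(x_n))$, whose unknowns interact only through $C$. Separable maps describe link delays in traffic networks, branch laws in electrical networks and marginal costs in resource allocation.

Derivative-free projection methods for (1) descend from the work of Solodov and Svaiter [13]; see also [14]. Kumam, Vigo-Aguiar and Kumam [8] recently proposed a conjugate gradient method of this type for large-scale problems. Five of their seven test systems are separable, and the evaluation counts of their method change little with $n$. Their iterates belong to $C$, but their line search may evaluate $F$ outside $C$.

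That freedom is unavailable when an evaluation is an experiment. Link delays, for example, can be observed only under a flow that can be routed. We call a method *feasible* if all its evaluations are made in $C$, and ask how its cost must grow with $n$.

The best earlier bound we know for feasible methods, among those with polylogarithmic dependence on the accuracy, is linear in $n$. It comes from cutting plane methods [11], which do not use separability. The methods of Hochbaum and Shanthikumar [7], Dong et al. [1] and Ghadiri et al. [5] do exploit separable structure. However, they evaluate the terms at separately chosen arguments, which need not be the coordinates of one feasible point. Payoff queries for atomic congestion games are studied in [4].

In this paper we show that the correct exponent is $1/3$. Under the normalization in Assumption 1 below, and with $p\le n$ feasible evaluations per round, we prove the following.

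- A deterministic method solves every solvable separable system (1) to residual $\varepsilon$ in $O((n/p)^{1/3}\log^6(n/\varepsilon))$ rounds (Corollary 2.7).
- For $\varepsilon\le n^{-1/3}$, no randomized method improves this worst-case bound by more than a polylogarithmic factor in $n/\varepsilon$ (Theorem 3.1).

If infeasible evaluations are allowed, $O(\log(n/\varepsilon))$ of them suffice. The two bounds therefore measure the price of feasibility.

The method eliminates primal-dual candidates, represented as in Minty's theory of monotone networks [9]. Its main idea is to evaluate $F$ at averages of candidates. An average is feasible and partially tests many candidates at once. The lower bound encodes pointer chasing [12] in a flow polytope. Its small thresholds play the role of the offsets in Nemirovski's construction [10], where the exponent $1/3$ arises in a different oracle model.

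Section 2 presents the method and its analysis, Section 3 constructs the worst-case problems, and Section 4 concludes.

## 2. Algorithm and Convergence Result

We write $\|\cdot\|$ for the Euclidean norm, $P_C$ for the projection onto $C$, and $t_+=\max\{t,0\}$.

**Assumption 1.**

(A1) The set $C\subseteq[0,1]^n$ is nonempty, closed, convex and known.

(A2) The map $F$ is separable, and each $F_i:[0,1]\to[-1,1]$ is nondecreasing.

(A3) Each $F_i$ is $1$-Lipschitz.

For a separable monotone system (1), this is a normalization. If $F$ is $L$-Lipschitz and has a feasible zero within distance $r_0$ of $x_0$, intersect $C$ with $x_0+[-r_0,r_0]^n$ and rescale. This replaces $\varepsilon$ by $\varepsilon/(2Lr_0)$.

We solve a more general problem. Let $G:C\to\mathbb R^n$ be known, continuous and monotone, and let $\mu,\eta\in(0,1]$. We seek a point within distance $\eta$ of the unique $x_\mu\in C$ satisfying

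$$\langle F(x_\mu)+G(x_\mu)+\mu x_\mu,\;u-x_\mu\rangle\ge0\qquad\forall u\in C. \tag{2}$$

Put

$$\delta=\frac{\mu\eta^2}{81n^2},\qquad \ell=\lceil\log_2(2/\delta)\rceil .$$

**Candidates.** For $y\in\mathbb R^n$, let $x(y)$ solve (2) with the constant $y$ in place of $F$. When $G=0$, this is $x(y)=P_C(-y/\mu)$. The initial candidates form the finite set

$$Z_0=\Big\{(x(y),y):\ y\in\tfrac{\mu\delta}{\sqrt n}\,\mathbb Z^n\cap[-1,1]^n\Big\}.$$

For $z=(x,y)$ and $z'=(x',y')$, define $K_i(z,z')=(x_i-x_i')(y_i-y_i')$. If $x=x(y)$ and $x'=x(y')$, adding their variational inequalities gives

$$\sum_iK_i(z,z')\le-\mu\|x-x'\|^2. \tag{3}$$

To *prune at* $q\in C$ means to evaluate $F(q)$ and retain only the candidates that satisfy, for every $i$,

$$q_i\le x_i\ \Rightarrow\ F_i(q_i)\le y_i+2\delta,\qquad q_i\ge x_i\ \Rightarrow\ F_i(q_i)\ge y_i-2\delta. \tag{4}$$

A set $Q\subseteq C$ *separates* the triple $(i,z,z')$ if some $q\in Q$ has $q_i$ in the closed interval between $x_i$ and $x_i'$.

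**Weights.** A weight on $Z\subseteq Z_0$ is a family $a=(a_1,\dots,a_n)$ of functions $Z\to[0,\infty)$. We write $|a|=\sum_i a_i$, which is again a function on $Z$. Consider the inequalities

$$a_i(z)a_i(z')\ge-K_i(z,z')-4\delta, \tag{5}$$

$$c_i(z)c_i(z')\ge|K_i(z,z')|. \tag{6}$$

A *lower weight* satisfies (5) for all triples, and a *full weight* satisfies (6) for all triples. A *$Q$-lower weight* satisfies (5) for all triples not separated by $Q$. Each of these constraints is convex, because $\{(s,t)\in\mathbb R_+^2:st\ge\gamma\}$ is convex for every $\gamma$.

For an integer $N\ge8$, put $M_N=21N\ell^3$ and $s_N=\lceil2M_N\ln(4nM_N)\rceil$.

---

**Algorithm 1: Feasible Elimination Method**

**Input.** An integer $1\le p\le n$.

**Step 0.** Set $T=\lceil(n/p)^{1/3}\rceil$, $N_1=120^2\ell$, $N_2=1680^2\ell Tp$, $Z=Z_0$ and $a_i\equiv2$.

**Step 1.** For $t=1,\dots,T$, choose a set $Q\subseteq C$ of at most $s_{N_1}$ points, a $Q$-lower weight $a'$ and a full weight $c^t$ such that

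$$|a'|+\frac{|c^t|}{28\sqrt n}\le|a|+2\sqrt{n\delta}\quad\text{on }Z. \tag{7}$$

After each choice, prune $Z$ at the points of $Q$ and set $a=a'$.

**Step 2.** Let $c=T^{-1}\sum_tc^t$ on the current $Z$. Choose a set $Q\subseteq C$ of at most $s_{N_2}$ points and a $Q$-lower weight $a'$ such that

$$|a'|\le\frac{|c|+2n\sqrt\delta}{56\sqrt{Tp}}\quad\text{on }Z. \tag{8}$$

Prune $Z$ at the points of $Q$ and set $a=a'$.

**Step 3.** After $\ell$ passes through Steps 1 and 2, return the $x$-component of any candidate in $Z$. Until then, go to Step 1.

---

The choices depend only on $Z$ and the current weights, so a fixed rule can make them without evaluating $F$. Lemma 2.5 shows that they are always possible.

**Lemma 2.1.** *Under Assumption 1, some candidate $(\tilde x,\tilde y)$ with $\|\tilde x-x_\mu\|\le\delta$ is never removed. After pruning at $Q$, every $Q$-lower weight is a lower weight on the remaining candidates.*

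*Proof.* Round $F(x_\mu)$ toward zero to a grid point $\tilde y$, and put $\tilde x=x(\tilde y)$. By (3), the map $x(\cdot)$ is $1/\mu$-Lipschitz. Since $x(F(x_\mu))=x_\mu$, we get $\|\tilde x-x_\mu\|\le\delta$. Hence $|F_i(\tilde x_i)-\tilde y_i|\le2\delta$, and monotonicity gives (4).

If two surviving candidates have $x_i\le q_i\le x_i'$, then $y_i-2\delta\le F_i(q_i)\le y_i'+2\delta$. Thus $K_i\ge-4\delta$, and (5) holds automatically. ∎

The next three lemmas concern a probability vector $\pi$ on $Z$. Let $\bar x=\mathbb E_\pi x$. Choose $j,h$ independently and uniformly from $\{0,\dots,\ell-1\}$, draw $k=2^j$ independent candidates from $\pi$, and set

$$q=\bar x+2^{-h}\Big(\frac1k\sum_{l=1}^kx^l-\bar x\Big). \tag{9}$$

By convexity, $q\in C$. For a triple $(i,z,z')$, let $I$ be the closed interval between $x_i$ and $x_i'$. Call the triple *$(\pi,N)$-exposed* if either

- the $i$th coordinate of a candidate drawn from $\pi$ lies in $I$ with probability greater than $1/N$; or
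- $\Pr(q_i\in\operatorname{int}I)>1/M_N$.

**Lemma 2.2.** *Some set of at most $s_N$ points of $C$ separates all $(\pi,N)$-exposed triples. These triples remain exposed for every probability vector sufficiently close to $\pi$.*

*Proof.* Write $M=M_N$. The case $j=h=0$ of (9) has probability $\ell^{-2}$, so every exposed triple satisfies $\Pr(q_i\in I)>1/M$.

Divide $(0,1)$ into $2M$ equal open cells and take their images under the quantile function of $q_i$. Each image has probability at least $1/(2M)$, and every interval of probability greater than $1/M$ contains one of them. Over all coordinates, $s_N$ independent copies of $q$ miss some image with probability at most $2Mn\,e^{-s_N/(2M)}\le1/2$. This proves the first assertion.

The probability in the first exposure condition is continuous in $\pi$. The probability in the second is lower semicontinuous, because the finitely many outcomes of (9) and their probabilities vary continuously and the interval is open. There are finitely many triples, so the second assertion follows. ∎

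**Lemma 2.3.** *Let $\xi=x_i-\bar x_i$ under $\pi$. Suppose that $N\ge8$, $\rho\ge\delta$ and $\mathbb E(\xi-\rho)_+=\rho/N$. Then, for $\delta\le u<\rho/4$,*

$$\Pr\big(q_i-\bar x_i\in(u,2u]\big)\ge\frac1{20N\ell^3}>\frac1{M_N}.$$

*Proof.* Since $|\xi|\le1<2^\ell\rho$,

$$\frac\rho N=\int_\rho^\infty\Pr(\xi>t)\,dt\le\sum_{j=0}^{\ell-1}2^j\rho\,\Pr(\xi\ge2^j\rho).$$

Thus some $k=2^j$ satisfies $k\Pr(\xi\ge k\rho)\ge1/(N\ell)$. For independent copies $\xi_1,\dots,\xi_k$, define

$$\mathcal A=\{\max_l\xi_l\ge k\rho\},\qquad \mathcal B=\Big\{\sum_l\min(\xi_l,\rho)\ge-k\rho/4\Big\}.$$

We have $\Pr(\mathcal A)\ge1-e^{-1/(N\ell)}\ge1/(2N\ell)$. The nonnegative variable $\rho-\min(\xi,\rho)$ has mean $\rho(1+1/N)$, so Markov's inequality gives

$$\Pr(\mathcal B)\ge1-\tfrac45(1+1/N)\ge\tfrac1{10}.$$

Increasing events of independent real random variables are nonnegatively correlated [6, 2]. Hence $\Pr(\mathcal A\cap\mathcal B)\ge1/(20N\ell)$.

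On this event, the average $v$ of the $\xi_l$ is at least $\rho/4$. This is immediate for $k=1$. For $k\ge2$, it follows from $\sum_l\xi_l\ge(k-1)\rho-k\rho/4$. Since $\delta\le u<v\le1$, some $h<\ell$ satisfies $2^{-h}v\in(u,2u]$. Choosing the required $j$ and $h$ costs a further factor $\ell^{-2}$. ∎

The following estimate determines the exponent. It shows that about $N$ feasible evaluations reduce the weight needed in every coordinate by about $\sqrt N$.

**Lemma 2.4.** *Let $N\ge8$, and put $v_i=(\mathbb E|K_i(z,z')|+\delta)^{1/2}$ for independent $z,z'\sim\pi$. There are a full weight $c$ and a weight $e$ satisfying (6) for all triples that are not $(\pi,N)$-exposed, such that*

$$\mathbb E_\pi c_i\le7v_i,\qquad \mathbb E_\pi e_i\le30\sqrt{\ell/N}\;v_i.$$

*Proof.* Fix $i$. Write $\xi=x_i-\bar x_i$ and $\xi'=x_i'-\bar x_i$, and let $y^\circ$ be a median of $y_i$. Define

$$\sigma=\mathbb E|\xi|+\delta,\qquad D(u)=|u|+\sigma,\qquad b(z)=D(\xi)\,|y_i-y^\circ|.$$

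*The mean of $b$.* Let $d(u)=\mathbb E|u-\xi|$. For $A,B\subseteq Z$, put

$$H(A,B)=\mathbb E\big[|\xi-\xi'|\,1_A(z)1_B(z')\big].$$

The triangle inequality through a third point in $A^c$ gives $\pi(A^c)H(A,A)\le2\pi(A)H(A,A^c)$. Therefore, if $\pi(A)\le1/2$,

$$\mathbb E[d(\xi)1_A]=H(A,A)+H(A,A^c)\le3H(A,A^c).$$

Apply this to $A=\{y_i>t\}$ for $t>y^\circ$ and to $A=\{y_i<t\}$ for $t<y^\circ$. Integration in $t$ yields

$$\mathbb E\big[d(\xi)|y_i-y^\circ|\big]\le\tfrac32\,\mathbb E|K_i|.$$

Since $|u|\le d(u)$ and $\mathbb E|\xi|\le2d(u)$, we have $D\le3d+\delta$. Consequently $\mathbb Eb\le5v_i^2$.

*Construction of a weight.* Suppose that $g\ge0$ has mean at most $\gamma>0$, and that a pair $z,z'$ satisfies

$$|\xi-\xi'|\le D(\xi)\,g(z') \tag{10}$$

together with the same inequality with $z,z'$ interchanged. Then, for every $\lambda>0$,

$$|K_i(z,z')|\le b(z)g(z')+b(z')g(z)\le\Big(\lambda g(z)+\frac{b(z)}\lambda\Big)\Big(\lambda g(z')+\frac{b(z')}\lambda\Big).$$

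With $\lambda=v_i\sqrt{5/\gamma}$, the function $\lambda g+b/\lambda$ has mean at most $2\sqrt{5\gamma}\,v_i$.

The choice $g=1+|\xi|/\sigma$ satisfies (10) for all pairs, with $\gamma=2$. This gives $c_i$.

*Unexposed triples.* Let $\rho_\pm$ be the least $\rho\ge\delta$ with $\mathbb E(\pm\xi-\rho)_+\le\rho/N$. Let $U(z')$ consist of those $u\in[-1,1]$ for which the closed interval between $u$ and $\xi'$ has mass at most $1/N$ under the law of $\xi$. Set

$$g(z')=9\left[\int_{U(z')}\frac{du}{D(u)}+\frac{(\xi'-\rho_+)_+}{\rho_+}+\frac{(-\xi'-\rho_-)_+}{\rho_-}\right].$$

For fixed $u$, the candidates with $u\in U(z')$ have mass at most $1/N$ on each side of $u$. Also $\int_{-1}^1du/D(u)\le2\ell$. Hence

$$\mathbb Eg\le9(4\ell+2)/N\le45\ell/N.$$

It remains to verify (10) for an unexposed triple. The interval between $\xi$ and $\xi'$ then lies in $U(z')$. If $D(\xi')\le9D(\xi)$, we have $D\le9D(\xi)$ throughout this interval, and the integral term gives (10).

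Otherwise $|\xi'|>8D(\xi)$. By reflection, we may assume $\xi'>0$. If $\rho_+>4D(\xi)$, then $\rho_+>\delta$, so equality holds in its definition. Lemma 2.3 with $u=D(\xi)$ would then expose the triple, since $(u,2u]\subset(\xi,\xi')$. Thus $\rho_+\le4D(\xi)$ and $\xi'>2\rho_+$. It follows that

$$|\xi-\xi'|\le\tfrac98\xi'\le\tfrac94(\xi'-\rho_+)\le9D(\xi)\frac{\xi'-\rho_+}{\rho_+}.$$

This proves (10). Taking $\gamma=45\ell/N$ gives $e_i$. ∎

**Lemma 2.5.** *Under Assumption 1, Algorithm 1 is well defined.*

*Proof.* The initial $a$ is a lower weight, and Lemma 2.1 preserves this property and keeps $Z$ nonempty. We first prove that, for every $\pi$, inequalities (7) and (8) can be met strictly in expectation, with (5) required only for unexposed triples.

For (7), take $N=N_1$ and $w_i=\mathbb E_\pi a_i$. By (3), $\sum_i|K_i|\le2\sum_i(-K_i)_+$. Averaging (5) therefore gives $\|v\|^2\le2\|w\|^2+9n\delta$, and so

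$$\|v\|\le2\|w\|+3\sqrt{n\delta}.$$

Take $c,e$ from Lemma 2.4. Then $\mathbb Ee_i\le v_i/4$ and $\mathbb E|c|\le7\sqrt n\,\|v\|$. Let $a_i'$ be whichever of $a_i,e_i$ has the smaller mean. We obtain

$$\begin{aligned}
\mathbb E|a|-\mathbb E|a'|&\ge\sum_i(w_i-v_i/4)_+\ge\|w\|-\tfrac14\|v\|\\
&\ge\tfrac14\|v\|-\tfrac32\sqrt{n\delta}>\frac{\mathbb E|c|}{28\sqrt n}-2\sqrt{n\delta}.
\end{aligned}$$

For (8), take $N=N_2$. The average $c$ in Step 2 is a full weight, so $v_i\le\mathbb Ec_i+\sqrt\delta$. The choice $a'=e$ gives

$$\mathbb E|a'|\le\frac{\mathbb E|c|+n\sqrt\delta}{56\sqrt{Tp}},$$

which implies (8) strictly in expectation.

We pass to pointwise inequalities by a fixed point argument in the style of Fan [3]. In either case, let $\omega$ denote the weights being chosen, and let $\Phi(\omega)\in\mathbb R^Z$ be the left side minus the right side of the desired inequality. The map $\Phi$ is affine.

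For each $\pi$, we have found an admissible $\omega$ with $\langle\pi,\Phi(\omega)\rangle<0$. By Lemma 2.2, the same $\omega$ works in a neighborhood of $\pi$. The constraints are convex, so a partition of unity on the probability simplex $\Delta$ gives a continuous admissible choice $\omega(\pi)$ with the same strict inequality.

By Brouwer's theorem, some $\pi$ satisfies $\pi=P_\Delta\big(\pi+\Phi(\omega(\pi))\big)$. The projection inequality gives

$$\max_{z\in Z}\Phi(\omega(\pi))(z)\le\langle\pi,\Phi(\omega(\pi))\rangle<0.$$

Choose $Q$ by Lemma 2.2 for this $\pi$. Then $a'$ is a $Q$-lower weight, as required. ∎

**Theorem 2.6.** *Suppose that Assumption 1 holds, that $G$ is known, continuous and monotone, and that $\mu,\eta\in(0,1]$ and $1\le p\le n$. Algorithm 1 returns $x\in C$ with $\|x-x_\mu\|\le\eta$ in*

$$O\Big((n/p)^{1/3}\log^6\frac{2n}{\mu\eta}\Big)$$

*rounds of at most $p$ evaluations, all at points of $C$. The implied constant is absolute.*

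*Proof.* Let $W=\max_Z|a|$ at the start of a pass. Summing (7) shows that every candidate surviving Step 1 satisfies

$$|c|\le\frac{28\sqrt n}{T}\big(W+2T\sqrt{n\delta}\big).$$

Since $T^3p\ge n$ and $T\le2\sqrt n$, inequality (8) bounds the next value of $W$ by

$$\tfrac12\big(W+2T\sqrt{n\delta}\big)+\tfrac1{28}n\sqrt\delta\le\tfrac12W+3n\sqrt\delta.$$

Initially $W=2n$. After $\ell$ passes, therefore, $W\le7n\sqrt\delta$. Apply (3) and (5) to the returned candidate and the candidate of Lemma 2.1:

$$\mu\|x-\tilde x\|^2\le W^2+4n\delta\le53n^2\delta.$$

Hence $\|x-x_\mu\|\le9n\sqrt{\delta/\mu}=\eta$.

Finally, $s_{N_1}=O(\ell^5)$ and $s_{N_2}=O(Tp\,\ell^5)$. The points within each set $Q$ can be evaluated simultaneously. Each pass thus takes $O(T\ell^5)$ rounds, and there are $\ell$ passes. ∎

**Corollary 2.7.** *Suppose that Assumption 1 holds, $0<\varepsilon\le1/2$ and $1\le p\le n$. In $O((n/p)^{1/3}\log^6(n/\varepsilon))$ rounds of $p$ feasible evaluations, a deterministic method finds:*

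(a) *a point $x\in C$ with $\|F(x)\|\le\varepsilon$, provided that (1) has a solution;*

(b) *a point $x\in C$ with $f(x)\le\min_Cf+\varepsilon$, where $f(x)=\sum_if_i(x_i)$ and $f_i'=F_i$.*

*Proof.* Take $G=0$. Then $x_\mu$ minimizes $f+\frac\mu2\|\cdot\|^2$ on $C$, so $f(x_\mu)\le\min_Cf+\mu n/2$. Since $f$ is $\sqrt n$-Lipschitz, (b) follows with $\mu=\varepsilon/n$ and $\eta=\varepsilon/(2\sqrt n)$.

If $x^*$ solves (1), then (A2) and (A3) give $f_i(t)-f_i(x_i^*)\ge F_i(t)^2/2$. Hence $\|F(x_\mu)\|^2\le\mu n$. Part (a) follows with $\mu=\varepsilon^2/(4n)$ and $\eta=\varepsilon/2$. ∎

## 3. Worst-Case Test Problems

We now construct systems on which the exponent cannot be improved. The task is to route one unit of flow through a known network with unknown capacities. An evaluation reports the overload of every arc.

**Theorem 3.1.** *Let $n\ge2$, $1\le p\le n$ and $R\ge0$ be integers with*

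$$R+1\le\frac{(n/p)^{1/3}}{20\log_2n}.$$

*There is a flow polytope $C\subseteq[0,1]^n$ with the following property. For every randomized method using $R$ rounds of $p$ feasible evaluations, there is a solvable system (1) satisfying Assumption 1 on which the method returns $x\in C$ with $\|F(x)\|\le n^{-1/3}$ with probability less than $1/3$.*

*Proof.* Choose $S=2^k$ with $S\le n^{2/3}p^{1/3}<2S$. Put $J=2(R+1)$, $m=Jk$ and $\tau=1/(4m)$. Then $m\le(n/p)^{1/3}/10$, so

$$2Sm\le n,\qquad m^2p\le S/50,\qquad \tau\ge n^{-1/3}. \tag{11}$$

*The network.* The vertices are $(r,v)$ with $0\le r\le m$ and $v\in\{0,1\}^k$. Layer $r$ has a straight arc from $(r-1,v)$ to $(r,v)$ and a crossing arc to $(r,v')$, where $v'$ differs from $v$ in the coordinate congruent to $r$ modulo $k$. The four arcs leaving $(r-1,v)$ and $(r-1,v')$ form a *switch*.

Divide the layers into $J$ *stages* of $k$ consecutive layers. Within a stage, exactly one route joins each entry vertex to each exit vertex.

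Let $C$ be the set of nonnegative unit flows from $(0,0)$ to the last level. There are $2Sm$ arcs. The remaining coordinates are fixed at zero and have $F_i\equiv0$.

*The equations.* Give each switch an independent uniform bit, which allows either its two straight arcs or its two crossing arcs. Define

$$F_i(t)=\begin{cases}0,&\text{if arc }i\text{ is allowed},\\(t-\tau)_+,&\text{otherwise}.\end{cases}$$

Assumption 1 holds. The allowed arcs define a bijection across each layer and a unique path from the source, which we call the *true path*. Its unit flow solves (1).

Say that a flow *reads* a switch if it sends more than $\tau$ through one of that switch's arcs. The value of $F$ is determined by the bits of the switches read. Each layer carries one unit, so a round reads at most $pm/\tau=4m^2p$ switches.

If $x\in C$ and $\|F(x)\|\le\tau$, every forbidden arc carries at most $2\tau$. Every arc of the true path then carries at least $1-2\tau m=1/2$. Thus a successful output reads all switches of the true path.

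*The information available.* Fix the method's random choices. Let $Q_t$ be the set of switches read in round $t$, treating the output as round $R+1$. If the output is infeasible, put $Q_{R+1}=\emptyset$.

Set $j_0=0$. Let $j_t$ be the first stage after $j_{t-1}$ in which the true path avoids $Q_1\cup\dots\cup Q_{t-1}$, with $j_t=J+1$ if there is none. A *hit* in round $t$ is a switch of $Q_t$ on the true path in a stage after $j_t$.

After round $t$, disclose the bits of $Q_t$ and the bits along the true path through stage $j_t$. Let $\mathcal H_t$ be the information disclosed before round $t$. It determines $Q_t$ and $j_{t-1}$. Each decision to disclose a bit depends only on bits already disclosed, so the other bits remain independent and uniform. In stages after $j_{t-1}$, the disclosed bits are exactly those of $Q_1\cup\dots\cup Q_{t-1}$.

Fix a stage $j>j_{t-1}$ and a switch $w$ in a later stage. Condition on $\mathcal H_t$ and on all bits outside stage $j$. This determines the entry vertex of the true path and whether $j_t\ge j$. Because the layers act bijectively, exactly two exit vertices lead to $w$. Each has a unique route from the entry vertex, and a route avoiding the previously read switches is followed with probability $2^{-k}$. Therefore

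$$\Pr(j_t=j,\ w\text{ is on the true path}\mid\mathcal H_t)\le\frac2S\Pr(j_t\ge j\mid\mathcal H_t).$$

Sum over $w\in Q_t$, $j$ and $t$. The intervals $(j_{t-1},j_t]$ are disjoint, so the total number $X$ of hits satisfies

$$\mathbb EX\le4m^2p\cdot\frac2S\cdot J. \tag{12}$$

*The probability of success.* Every stage strictly between $j_{t-1}$ and $j_t$ contains a hit from an earlier round. If the output is successful, every stage after $j_{R+1}$ contains a hit from round $R+1$. Success therefore implies $X\ge J-(R+1)=J/2$.

By (11), (12) and Markov's inequality, the success probability is at most $16m^2p/S<1/3$. Averaging over the method's random choices and then fixing suitable switch bits proves the theorem. ∎

**Remark 3.2.** The feasibility restriction is essential. If $F$ can be evaluated throughout $[0,1]^n$, simultaneous bisection locates both endpoints of every interval $F_i^{-1}(0)$ to accuracy $\varepsilon/\sqrt n$ with $2\lceil\log_2(\sqrt n/\varepsilon)\rceil$ evaluations. For a solvable system, the resulting outer box meets $C$, and every point of the intersection has residual at most $\varepsilon$.

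## 4. Conclusion

For separable, monotone, Lipschitz systems on a known compact convex set, the worst-case number of feasible evaluations at accuracy $\varepsilon\le n^{-1/3}$ is $n^{1/3}$, up to powers of $\log(n/\varepsilon)$. Randomization does not change the exponent, and $p$ simultaneous evaluations give a speedup of order $p^{1/3}$, up to the same factors. Allowing trial points outside the constraint set reduces this polynomial cost to a logarithmic one.

Algorithm 1 maintains exponentially many candidates and is not proposed as a practical solver. It remains open whether its evaluation count can be attained in polynomial time, and what the feasible evaluation complexity is for blocks of size greater than one.
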